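# Bounded Regret in Dynamic Assortment Planning with Demand Learning and Finite Inventories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer sells products that draw on finite stocks of shared resources. She may offer any subset of the available products to each of $T$ customers, and she does not know their preferences. We show that, under multinomial Logit choice, a re-solving policy with no tuning parameter earns within a constant of the optimal dynamic policy that knows the preferences. The constant depends on the instance, but not on $T$ or on the initial inventories. With one customer segment this holds for all preferences, margins and resource networks, with no nondegeneracy or uniqueness assumption. With several observable segments it holds for all margins and networks and almost all preferences. The phenomenon characterizes the Logit model. For every other law of i.i.d. utility shocks with a positive density, and under every nontrivial display limit, some instances force logarithmic regret.

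*Key words:* assortment planning, demand learning, network revenue management, bounded regret

## 1. Introduction

**Motivation and main objectives.** Sauré and Zeevi (2013) observed that assortment planning can be easier than a multi-armed bandit problem. Margins are known, so some products can be ruled out without learning how popular they are. When this is true of every product outside the optimal assortment, the loss from not knowing demand stays bounded as the season grows. Their model assumes perfect replenishment, and they single out its removal as an important open direction. Their two motivating applications explain why: a fashion retailer has finite stock, and an advertiser has a finite budget.

Inventories undermine the argument for bounded regret in three ways. The relevant margin of a product is now net of shadow prices, which depend on the unknown demand. The best assortment changes as stock is depleted, so a product that was rightly ignored may later be needed. Finally, a season of data determines total demand only to within order $\sqrt T$, while we want to allocate stock with a total loss of order one. This paper shows that bounded regret survives all three difficulties.

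**Key insights and qualitative results.** We measure regret against the optimal dynamic policy of a retailer who knows demand. The season length is known, and no-purchases are observed.

(i) With Logit demand, one customer segment and no display limit, a single policy has regret bounded uniformly over all horizons and all initial inventories, at every instance (Theorem 2). It solves two small linear programs per customer and has no exploration phase.

(ii) The same policy handles several observable segments with unknown preferences and arrival probabilities. The guarantee then excludes a set of preference vectors of Lebesgue measure zero (Theorem 2).

(iii) Among i.i.d. utility shocks with a positive density, the conclusion in (i) holds only for the Gumbel law, which gives the Logit model. It also fails under a display limit (Theorem 1 and Corollary 1).

Two ideas drive the positive result. First, under Logit demand the error of a sales plan is controlled by the estimation errors of the products *in that plan*, each weighted by how much the plan displays it. Carrying out the plan therefore collects the information needed to correct it. Second, the retailer should be slightly *pessimistic* about demand. Among plans of equal mean profit, this selects the one with the least risk, and that choice can be worth order $\sqrt T$.

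**The remainder of the paper.** Section 2 reviews related work, and Section 3 states the model. Section 4 gives the lower bound. Section 5 presents the policy and the main theorem. Sections 6 and 7 contain comparisons and concluding remarks. All proofs are in the appendices.

## 2. Literature Review

**Assortment planning with demand learning.** Sauré and Zeevi (2013) prove instance-specific bounds without inventories, and we use a version of their Logit estimator. Agrawal et al. (2019) obtain near-optimal worst-case regret. Chen et al. (2021) show that, without a display limit, the worst-case regret is of order $\sqrt T$. Lattimore and Munos (2014) study bounded regret in general structured bandits without resources.

**Network revenue management with known demand.** The choice-based problem is studied by Talluri and van Ryzin (2004) and Liu and van Ryzin (2008). We use the sales-based linear program of Gallego et al. (2015) and its decomposition into nested assortments. Jasin and Kumar (2012) prove bounded loss for re-solving under nondegeneracy. For independent demands, that assumption was removed by Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021).

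Vera et al. (2021) extend this approach to pricing and customer choice. From their work we borrow the method of comparing a policy with a relaxed value function one customer at a time. Under Logit choice, Chen et al. (2024) obtain logarithmic loss under nondegeneracy, and a recent preprint (arXiv:2612.29836) addresses constant regret. To our knowledge it takes preferences as known. We claim no novelty for the case of known demand.

**Learning under resource constraints.** Cheung and Simchi-Levi (2017) and Aznag et al. (2021) give square-root regret bounds for unknown Logit demand with inventories. For bandits with knapsacks, logarithmic bounds are known under nondegeneracy or other structural conditions (Flajolet and Jaillet 2015, Sankararaman and Slivkins 2021, Li et al. 2021). Constant regret with unknown demand is known when every request is observed, whether or not it is accepted (see, e.g., Li et al. 2024). In our setting, the retailer learns nothing about a product that she does not offer.

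## 3. Problem Formulation

**Model primitives.** The products are $\mathcal N=\{1,\dots,N\}$. A sale of product $i$ earns $w_i>0$ and consumes a nonnegative resource vector $A_i$, the $i$-th column of a matrix $A$. The initial inventory is $B\ge0$, and there is no replenishment. At inventory $b$, product $i$ is *available* if $A_i\le b$. Index $0$ denotes no purchase, with $w_0=0$ and $A_0=0$. We write $x(S)=\sum_{i\in S}x_i$.

Each of $T$ customers independently belongs to segment $k\in\{1,\dots,L\}$ with probability $q_k>0$. The products are partitioned into nonempty sets $\mathcal N_1,\dots,\mathcal N_L$, and $k(i)$ is the segment of product $i$. A product sold to several segments is represented by one copy for each. The case $L=1$ is the homogeneous population of Sauré and Zeevi.

The retailer sees the customer's segment $k$, offers any set $S\subseteq\mathcal N_k$ of available products, and sees the choice. The customer maximizes $U_i=\mu_i+\zeta_i$ over $S\cup\{0\}$. Here $\mu_0=0$, and the shocks $\zeta_i$ are i.i.d. with law $F$. Unless stated otherwise, $F$ is standard Gumbel. With $v_i=e^{\mu_i}$ and $v_0=1$, the choice probabilities are then

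$$p_i(S)=\frac{v_i}{1+v(S)},\qquad i\in S\cup\{0\}.$$

Other Gumbel laws give the same form after rescaling $\mu$.

**The dynamic optimization problem.** The retailer knows $w,A,B,T$ but not $v$ or $q$. Let $J^\pi(T,B)$ be the expected profit of a non-anticipating policy $\pi$. Let $J^*(T,B)$ be the largest expected profit of a non-anticipating policy that knows $v$ and $q$. The regret is

$$\mathcal R^\pi(T,B)=J^*(T,B)-J^\pi(T,B).$$

**The planning problem.** For preferences $u>0$, inventory $b\ge0$ and customer counts $d\in\mathbb R^L_+$, let $\mathrm{LP}(u,b,d)$ be

$$
\begin{aligned}
\max_{x,y}\quad & w\cdot x\\
\text{s.t.}\quad & Ax\le b,\quad x\ge0,\\
& x_i\le u_i\,y_{k(i)}\quad\text{for all } i &&\text{(demand rows)},\\
& y_k+x(\mathcal N_k)\le d_k\quad\text{for all } k &&\text{(time rows)}.
\end{aligned}
$$

In a *plan* $(x,y)$, the variable $x_i$ counts sales of $i$, and $y_k$ counts segment-$k$ customers who see a nonempty assortment and buy nothing. The *exposure* of product $i$ is $z_i=x_i/u_i$. The *weight* of an assortment in segment $k$ is

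$$m_k(S)=\min_{i\in S}z_i-\max_{i\in\mathcal N_k\setminus S}z_i\quad(S\ne\emptyset),\qquad m_k(\emptyset)=d_k-y_k-x(\mathcal N_k),$$

where an empty maximum is zero.

Order the products of segment $k$ by decreasing exposure. The *candidates* for that segment are the initial portions of this order, including $\emptyset$. Their weights are nonnegative. If $y_k=\max_{i\in\mathcal N_k}z_i$, then summing over candidates gives

$$z_i=\sum_{S\ni i}m_{k(i)}(S),\qquad d_k=\sum_S m_k(S)\,\bigl(1+u(S)\bigr).\tag{1}$$

Write $\mathrm{LP}(v,b,d)$ as $\max\{c\cdot\xi: M(v)\xi\le h\}$, with $\xi=(x,y)$. Append the row $c$ to $M(v)$. The minors of the resulting matrix are polynomials in $v$. Call $v$ *regular* if every minor that vanishes at $v$ vanishes identically.

**Assumption 1.** *Either $L=1$, or $v$ is regular.*

The assumption does not involve $B$, $T$ or $q$. For every $w$ and $A$, the vectors that are not regular lie in the zero set of a nonzero polynomial, so they have measure zero.

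## 4. Fundamental Limits on Achievable Performance

### 4.1. A lower bound outside the unconstrained Logit model

We first identify the settings in which bounded regret is impossible, even without inventory constraints.

**Theorem 1.** *Let $L=1$ and $A=0$, and let $F$ be known and have an everywhere positive density. Suppose that either*

*(a) $N=2$ and $F$ is not a Gumbel law of any location and scale, or*

*(b) the retailer and the benchmark may display at most $C$ products, where $1\le C<N$.*

*Then there are margins $w$, two mean utility vectors $\mu$ and $\gamma$, and a constant $\underline K>0$ with the following property. For every $T$, every policy has regret at least $\underline K\log T$ under one of $\mu$ and $\gamma$.*

### 4.2. Intuition behind Theorem 1

Both parts exhibit a product that is suboptimal but would be optimal if only its own mean utility were different. This is the mechanism of Theorem 1 in Sauré and Zeevi (2013), and part (b) is essentially a case of their result.

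For part (a), a product is worth adding if its margin exceeds the average profit that its buyers would otherwise generate. Under Logit demand, that average does not depend on the product's own mean utility. Under any other shock law it sometimes does, and then the product must be tested.

## 5. A Dynamic Assortment Planning Policy

### 5.1. Intuition

The policy re-solves the planning problem with estimated preferences. It does not try to reproduce the planned proportions of the candidates, which it cannot estimate accurately enough. It only tries to find one assortment that the correct plan uses substantially. Showing that assortment now merely changes the order in which the correct plan is carried out.

To find it, we multiply each candidate's weight by the uncertainty about its products, and select the largest product. We will show that the error of the whole plan is at most a multiple of this largest score. The selected weight thus has small *relative* error once the selected products have been offered sufficiently often. How often does not depend on the horizon.

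One difficulty remains: optimal plans need not be equally good.

**Example 1.** Let $L=1$, $w=(2,1)$ and $v=(1,2)$. There is one resource, with $A=(2,1)$ and $B=T$, so total profit is capped at $T$. The assortments $\{1\}$ and $\{1,2\}$ both earn mean profit $1$ per customer, and both give optimal plans. Their per-customer variances are $\sigma^2=1$ and $\sigma^2=1/2$. By the central limit theorem, offering either one while stock lasts earns $T-\sigma\sqrt{T/2\pi}+o(\sqrt T)$. The first plan therefore loses order $\sqrt T$ relative to the second.

The better plan in the example has fewer no-purchases. With one segment, minimizing no-purchases always breaks ties well enough for bounded regret. Estimated preferences will not reproduce an exact tie, but a small downward bias resolves it in the correct direction.

### 5.2. A pessimistic re-solving policy

Consider the $s$-th customer, and let $t=T-s+1$ be the number of customers remaining. Let $T_i$ be the number of earlier customers who were offered product $i$. Of these, $X_i$ bought $i$ and $O_i$ bought nothing. Define

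$$\hat v_i=\frac{1+X_i}{1+O_i},\qquad \omega_i=(1+T_i)^{-1/3},\qquad u_i=\frac{\hat v_i}{1+\omega_i}.$$

Also put $\omega_0=\min\{s,t\}^{-1/3}$ and $\omega(S)=\max_{i\in S\cup\{0\}}\omega_i$. Let $\hat q$ be the empirical distribution of the segments of earlier customers, taken to be uniform when $s=1$.

**Algorithm 1: the policy $\pi^*$.** Before each arrival, with current inventory $b$:

1. *Estimation.* Compute $u$ and $\hat q$.
2. *Planning.* Among the optimal solutions of $\mathrm{LP}(u,b,t\hat q)$, take one that minimizes $\sum_k y_k$.
3. *Selection.* Over all segments and their candidates, find a pair $(k^\circ,S^\circ)$ that maximizes the score $m_k(S)\,\omega(S)$. Assign $S^\circ$ to segment $k^\circ$. Assign to every other segment its candidate of largest weight.
4. *Offer.* Show the customer the set assigned to her segment, omitting unavailable products.

Any remaining ties are broken by a fixed rule.

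**Performance analysis.** Our main result is the following.

**Theorem 2.** *Suppose that demand is Logit, there is no display limit, and Assumption 1 holds. There is a finite constant $\overline K$, depending only on $(w,A,v,q)$, such that*

$$\mathcal R^{\pi^*}(T,B)\le\overline K\qquad\text{for all } T\ge1\text{ and all } B\ge0.$$

*In particular, with one segment the bound holds for every $w$, $A$ and $v$.*

Together with Theorem 1(a), this gives a characterization.

**Corollary 1.** *Consider one segment, no display limit, and a known shock law $F$ with an everywhere positive density. The following are equivalent:*

*(a) For every $N$, $w$ and $A$, some policy has $\sup_{T,B}\mathcal R^\pi(T,B)<\infty$ at every $\mu$.*

*(b) $F$ is a Gumbel law.*

### 5.3. Proof outline for Theorem 2

A *reference plan* at state $(b,t)$ is an optimal solution of $\mathrm{LP}(v,b,tq)$. When $L=1$, we also require it to have the smallest $y$ among optimal solutions. A set $S$ of available products is *safe* for segment $k$ if some reference plan gives it weight at least $t^{2/3}$. Let $Y$ be the number of customers who are shown a set that is not safe.

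**Proposition 1.** *Under Assumption 1, every policy satisfies $\mathcal R^\pi(T,B)\le K(1+\mathbb E Y)$, where $K$ depends only on $(w,A,v,q)$.*

**Proposition 2.** *Under $\pi^*$, the expectation $\mathbb E Y$ is bounded by a constant depending only on $(w,A,v,q)$.*

Theorem 2 follows at once. Proposition 1 is proved by representing Logit customers as readers of a random list of products. With one segment, this bounds the control problem by an optimal stopping problem. Proposition 2 rests on linear programming duality.

## 6. Comparison with Benchmark Results

With $A=0$ and $L=1$, Theorem 2 recovers the bounded regret of Sauré and Zeevi (2013) for unconstrained Logit assortments. Their result requires a unique optimal assortment and a tuning constant above an unknown threshold. Ours requires neither.

With inventories, treating assortments as arms in Li et al. (2021) gives logarithmic regret. That result requires a unique, nondegenerate fluid solution and inventories proportional to $T$. Theorem 2 replaces the logarithm by a constant and covers all inventories, including degenerate ones. Its order in $T$ matches the best results for known demand.

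The square-root bounds of Cheung and Simchi-Levi (2017) and Aznag et al. (2021) are worst-case guarantees over preferences, and Theorem 2 does not subsume them. No constant bound can be uniform in $v$, because the worst-case regret is of order $\sqrt T$ even without inventories (Chen et al. 2021).

## 7. Discussion and Concluding Remarks

**Summary and main insights.** When a retailer facing one segment of Logit customers may display any assortment, learning demand and rationing a resource network together cost only a constant. The same is true with several observable segments at almost all preferences. The retailer never offers a product that her current plan does not intend to sell. She only chooses which part of that plan to carry out first.

**Limitations and future research.** We have not optimized $\overline K$. It depends on condition numbers of the planning problem and may be very large. With several segments, we do not know whether regularity can be dropped. The model also assumes stationary demand, a known horizon and observed no-purchases. It would be useful to know which of these assumptions are needed for bounded regret.

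## Appendix A: Proof of Theorem 1

We construct vectors $\mu$ and $\gamma$ that differ only in one coordinate $j$. Every assortment containing $j$ will be suboptimal under $\mu$, and every assortment omitting $j$ will be suboptimal under $\gamma$. Let $r(S)$ denote the expected profit from one customer.

*Case (a).* Define $\Delta(\mu)=\mathbb P(U_1>U_0\mid U_2>\max\{U_0,U_1\})$. Suppose that, for every $\mu_1$, this does not depend on $\mu_2$. Letting $\mu_2\to\infty$ shows that $\Delta=\mathbb P(U_1>U_0)$. Hence

$$\mathbb P(1\text{ is best}\mid 2\text{ is not best})=\mathbb P(U_1>U_0).$$

By symmetry and translation invariance, this holds for every labeling of three alternatives and all values of their means. That is Luce's choice axiom for three alternatives. Yellott (1977) proved that an i.i.d. shock law with this property must be Gumbel, contrary to our hypothesis.

So there are $\mu,\gamma$ with $\mu_1=\gamma_1$ and $\Delta(\gamma)<\Delta(\mu)$. Take $w_1=1$ and $\Delta(\gamma)<w_2<\Delta(\mu)$. We have

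$$r(\{1,2\})-r(\{1\})=p_2(\{1,2\})\,(w_2-\Delta).$$

Also $r(\{2\})\le r(\{1,2\})$, since $w_2<w_1$. Thus $j=2$ has the required properties.

*Case (b).* Set all margins to $1$. Let $\mu_i=0$ for $i\le C$ and $\mu_i=-1$ otherwise. Obtain $\gamma$ by changing the last coordinate to $1$. The purchase probability increases strictly with the assortment and with each offered mean utility, so $j=N$ works.

*Conclusion.* Let $\delta>0$ be the smallest positive single-customer optimality gap under the two vectors. Let $T_j$ be the total number of offers of $j$, and let $R$ be the larger of the two regrets. Then

$$R\ge\delta\,\mathbb E_\mu T_j,\qquad R\ge\delta\,\mathbb E_\gamma(T-T_j).$$

Only offers of $j$ distinguish the two models, and all choice probabilities are positive. The relative entropy between the laws of the history is therefore at most $K\,\mathbb E_\mu T_j\le KR/\delta$, for a constant $K$.

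The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for any event $E$ (Lattimore and Szepesvári 2020, Theorem 14.2). Applied to $\{T_j\ge T/2\}$, it gives $2R\ge(\delta T/4)e^{-KR/\delta}$. Taking logarithms yields $(8+K)R/\delta\ge\log T$. ∎

## Appendix B: Proof of Proposition 1

From here on, $|\cdot|$ is the maximum norm and $e_i$ is a unit vector. The letter $K$ denotes a constant that depends only on $(w,A,v,q)$ and may change from line to line. "Large $t$" means $t$ above such a constant.

We use the error bound of Hoffman (1952): for a fixed matrix $M$, the distance from any point $\xi$ to a nonempty set $\{\xi':M\xi'\le h\}$ is at most a constant times $|(M\xi-h)^+|$. The constant does not depend on $h$.

**Step 1: a relaxation.** Put $\Lambda_k=1+v(\mathcal N_k)$. Give each segment $k$ an independent infinite list of i.i.d. entries, each equal to $i\in\mathcal N_k\cup\{0\}$ with probability $v_i/\Lambda_k$.

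A customer offered $S\ne\emptyset$ reads unread entries of her segment's list until she meets one in $S\cup\{0\}$, and chooses it. A customer offered $\emptyset$ reads nothing. This reproduces the Logit probabilities. It is the familiar repeated-sampling form of the model (see Blanchet et al. 2016).

For $n\in\mathbb Z_+^L$, let $D_i(n)$ count the occurrences of $i$ among the first $n_{k(i)}$ entries of its list. Let $D^0_k(n)$ count the zeros among the first $n_k$ entries of list $k$. Set $\bar w=2\max_iw_i$. For $D,b\ge0$ and $a\in\mathbb R^L$, define

$$\phi(D,b,a)=\max\Big\{w\cdot x-\bar w\sum_k\big(x(\mathcal N_k)-a_k\big)^+ : Ax\le b,\ 0\le x\le D\Big\}.$$

Since $\bar w>\max_i w_i$, the maximizers are exactly those of $w\cdot x$ under the additional constraints $x(\mathcal N_k)\le a_k^+$. In particular,

$$-\bar w\sum_k(-a_k)^+\le\phi(D,b,a)\le\bar w\sum_ka_k^+.\tag{2}$$

By duality,

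$$\phi(D,b,a)=\min_{(\lambda,\theta,\alpha)\in\mathcal V}\ \bigl(\lambda\cdot b+\theta\cdot a+\alpha\cdot D\bigr),\tag{3}$$

where $\mathcal V$ is the finite set of vertices of

$$\{(\lambda,\theta,\alpha)\ge0:\ A_i\cdot\lambda+\theta_{k(i)}+\alpha_i\ge w_i\ \ \forall i,\quad \theta_k\le\bar w\ \ \forall k\}.$$

Thus $\phi$ is Lipschitz.

Let $Z$ be the vector of segment counts of $t$ customers, and put $\Phi(n)=\phi(D(n),b,Z-D^0(n))$. Define

$$W(b,t)=\begin{cases}\sup_\tau\mathbb E\,\Phi(\tau),& L=1,\\ \mathbb E\sup_n\Phi(n),& L\ge2,\end{cases}$$

where $\tau$ ranges over integrable stopping times of the list. By (2), $W(b,0)=0$.

The value $J^*$ is attained by a deterministic policy. Let $\tau_k$ be the number of entries that its customers read from list $k$. Its sales $x$ satisfy $Ax\le B$, $x\le D(\tau)$ and $x(\mathcal N_k)+D^0_k(\tau)\le Z_k$. Its profit is therefore at most $\Phi(\tau)$. When $L=1$, $\tau$ is an integrable stopping time. Hence, in both cases,

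$$J^*(T,B)\le W(B,T).\tag{4}$$

**Step 2: localization.** Condition on the current customer belonging to segment $k$. Then $Z=e_k+Z'$, where $Z'$ counts the next $t-1$ customers. Let $W_k(b,t)$ be the corresponding value, so that $W=\sum_kq_kW_k$.

Put $\varepsilon=t^{3/5}$. Let $G$ be the event that $|Z-tq|\le\varepsilon$ and that, for every segment $l$, every $i\in\mathcal N_l$ and every $n_l\le3\Lambda_lt$,

$$|D_i(n)-v_in_l/\Lambda_l|\le\varepsilon,\qquad |D^0_l(n)-n_l/\Lambda_l|\le\varepsilon .$$

Hoeffding's inequality and a union bound give $\mathbb P(G^c)\le Kt^{-3}$. The next lemma is proved in Appendix D.

**Lemma 1.** *Let Assumption 1 hold, let $t$ be large, and let $(x^*,y^*)$ be a reference plan at $(b,t)$. There is a random $\tau\in\mathbb Z_+^L$, which is a stopping time if $L=1$, such that*

$$|\tau_l-\Lambda_ly_l^*|\le K\varepsilon\ \text{ surely for all } l,\qquad \mathbb E\,\Phi(\tau)\ge W_k(b,t)-Kt^{-2}.$$

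**Step 3: one customer.** We claim that every set $S\subseteq\mathcal N_k$ of available products satisfies

$$W_k(b,t)\le\sum_{i\in S\cup\{0\}}p_i(S)\big[w_i+W(b-A_i,t-1)\big]+K\mathbf 1\{S\text{ is not safe}\}+Kt^{-2}.\tag{5}$$

Because $\phi$ is Lipschitz, $W_k(b,t)\le W(b-A_i,t-1)+K$ for each $i\in S\cup\{0\}$. This proves (5) when $S$ is not safe or $t$ is not large.

Now let $t$ be large and let $S$ be safe, as certified by a reference plan $(x^*,y^*)$. Take $\tau$ from Lemma 1. The vector $x^*$ is a maximizer for $\phi$ at the arguments $\big((v_iy^*_{k(i)})_i,\,b,\,tq-y^*\big)$. On $G$, the arguments that define $\Phi(\tau)$ are within $K\varepsilon$ of these. Apply Hoffman's bound to the constraints together with the objective row. It gives, on $G$, a maximizer $x$ for $\Phi(\tau)$ with

$$|x-x^*|\le K\varepsilon.$$

Suppose first that $S=\emptyset$. The $k$-th time row of the reference plan has slack at least $t^{2/3}$. So on $G$ we have $x(\mathcal N_k)\le Z_k-D_k^0(\tau)-1$, and replacing $Z$ by $Z'$ does not lower the value of $x$. By (2), the event $G^c$ contributes at most $Kt\,\mathbb P(G^c)$. This proves (5).

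Suppose next that $S\ne\emptyset$. Safety gives

$$y_k^*\ge t^{2/3},\qquad x_i^*\ge v_it^{2/3}\ \ (i\in S),\qquad v_jy_k^*-x_j^*\ge v_jt^{2/3}\ \ (j\in\mathcal N_k\setminus S).$$

Let the current customer read $\ell$ entries and choose $I$. The variable $\ell$ is geometric with mean at most $\Lambda_k$, so $\mathbb P(\ell>\varepsilon)\le Kt^{-3}$. On $G\cap\{\ell\le\varepsilon\}$, we have

$$\tau_k\ge\ell,\qquad x_i\ge1\ \ (i\in S),\qquad x_j\le D_j(\tau)-\ell\ \ (j\in\mathcal N_k\setminus S).\tag{6}$$

Delete the $\ell$ entries that were read. Define $\Phi'$ from the remaining lists, the inventory $b-A_I$ and the counts $Z'$. Let $\tau'$ equal $\tau$, except that $\tau_k'=(\tau_k-\ell)^+$.

The deleted entries consist of one $I$ and some products outside $S$. Suppose that (6) holds.

- If $I\ne0$, then $x-e_I$ is feasible for $\Phi'(\tau')$. The sales and the allowance $a_k$ of segment $k$ both fall by one, so the penalty is unchanged.
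- If $I=0$, then $x$ remains feasible. Both $Z_k$ and $D_k^0$ fall by one, so the allowance is unchanged.

In either case, $\Phi(\tau)\le w_I+\Phi'(\tau')$. By (2), the exceptional event contributes at most $Kt^{-2}$ in expectation.

Given the deleted entries, the remaining lists have their original law. If $L=1$, then $\tau'$ is conditionally a bounded stopping time of the remaining list. So, for any $L$, the conditional expectation of $\Phi'(\tau')$ is at most $W(b-A_I,t-1)$. This proves (5).

**Step 4: summation.** Average (5) over the customer's segment and sum along the trajectory of $\pi$. This gives

$$W(B,T)\le J^\pi(T,B)+K\,\mathbb EY+K\sum_{t\ge1}t^{-2}.$$

The proposition follows from (4). ∎

## Appendix C: Proof of Proposition 2

**Step 1: estimation.** Index the observations of product $i$ by the number $n$ of times it has been offered. In this indexing, $X_i-v_iO_i$ is a martingale with bounded increments, because $p_i(S)=v_ip_0(S)$. The same is true of $O_i-\sum p_0(S)$, where the sum runs over those offers. Extend both martingales by zero increments after the last offer.

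Recall that $p_0(S)\ge1/\Lambda_{k(i)}$, and note that

$$\hat v_i-v_i=\frac{1-v_i+X_i-v_iO_i}{1+O_i}.$$

If $|\hat v_i-v_i|>v_i\omega_i$ at count $n$, then either $O_i<n/(2\Lambda_{k(i)})$ or $|X_i-v_iO_i|\ge n^{2/3}/K-K$. By Azuma's inequality, the probability that count $n$ is reached and this happens is at most $K\exp(-n^{1/3}/K)$.

Let $H\ge1$ be the least integer such that, throughout the season and for every $i$, we have $|\hat v_i-v_i|\le v_i\omega_i$ whenever $T_i\ge H$. By a union bound, every moment of $H$ is bounded uniformly in $T$ and $B$.

If $T_i\ge H$, then $v_i(1-2\omega_i)\le u_i\le v_i$. If $T_i<H$, then $u_i\le H$ and $\omega_i\ge1/H$. Hence, at all times,

$$u_i\le KH,\qquad |u_i-v_i|\le KH^2\omega_i,\qquad u_i>v_i\ \Longrightarrow\ \omega_i\ge1/H.\tag{7}$$

Call customer $s$ *typical* if $|\hat q-q|\le\min\{s^{-1/3},\min_kq_k/2\}$. By Hoeffding's inequality, the expected number of other customers is at most $K$.

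**Step 2: accuracy of the plan.** Fix a typical customer and put $d=t\hat q$. Let $(\tilde x,\tilde y)$ be the policy's plan, with exposures $z_i$ and weights $m_k(S)$. Let $\Gamma$ be the largest score.

Minimality of $\sum_k\tilde y_k$ gives $\tilde y_k=\max_{i\in\mathcal N_k}z_i$, so (1) applies. By (1) and (7), every segment $k$ satisfies

$$\max_Sm_k(S)\ge\frac{t}{KH},\qquad\text{and hence}\qquad\Gamma\ge\frac{t\omega_0}{KH}\ge\frac{t^{2/3}}{KH}.\tag{8}$$

Equation (1) also gives $\sum_iz_i\omega_i\le N^2\Gamma$. Therefore

$$E:=\sum_iz_i|u_i-v_i|+|d-tq|\le KH^2\Gamma.\tag{9}$$

We now show that the plan nearly satisfies each condition that defines a reference plan. Let $V$ be the value of $\mathrm{LP}(v,b,tq)$.

*Feasibility.* We have $\tilde x_i-v_i\tilde y_{k(i)}\le(u_i-v_i)z_i$. So the plan violates each row of $\mathrm{LP}(v,b,tq)$ by at most $E$.

*Optimality.* Adjoin the redundant constraints $y\ge0$ to $\mathrm{LP}(u,b,d)$, and take an optimal dual solution $(\lambda,\theta,\alpha)\ge0$. It satisfies

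$$A_i\cdot\lambda+\theta_{k(i)}+\alpha_i\ge w_i,\qquad \theta_k\ge\sum_{i\in\mathcal N_k}\alpha_iu_i,\qquad \lambda\cdot b+\theta\cdot d=w\cdot\tilde x.$$

Replacing $\alpha_i$ by $\min\{\alpha_i,w_i\}$ preserves these relations, so assume $\alpha_i\le w_i$. Every $(x,y)$ that is feasible for $\mathrm{LP}(v,b,d)$ then satisfies

$$w\cdot x\le\lambda\cdot b+\theta\cdot(d-y)+\sum_i\alpha_iv_iy_{k(i)}\le w\cdot\tilde x+\sum_i\alpha_i(v_i-u_i)y_{k(i)}.$$

Suppose $\alpha_i>0$, and write $k=k(i)$. Then $\theta_k>0$. By complementary slackness, $z_i=\tilde y_k$ and the $k$-th time row is tight. Thus

$$y_k\le d_k\le(1+u(\mathcal N_k))\,z_i\le KHz_i.$$

It follows that $\mathrm{LP}(v,b,d)$ has value at most $w\cdot\tilde x+KHE$. This value is Lipschitz in $d$, as one sees by scaling down each segment's plan. Hence

$$V\le w\cdot\tilde x+KHE.$$

*Tie-breaking when $L=1$.* Here $d=t$. Let $y^*$ be the common $y$-value of the reference plans. We claim that $\tilde y-y^*\le KH^2\Gamma$. We may assume $\tilde y>y^*$.

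The number $\tilde y$ is the least maximizer of $y\mapsto\phi(uy,b,t-y)$. So some vertex $(\lambda,\theta,\alpha)\in\mathcal V$ attains the minimum in (3) at $\tilde y$ and has positive slope $\alpha\cdot u-\theta$. By complementary slackness, $\alpha_i>0$ only if $z_i=\tilde y$.

If some $i$ with $\alpha_i>0$ has $u_i>v_i$, then (7) gives $\tilde y=z_i\le Hz_i\omega_i\le KH\Gamma$, and the claim holds.

Otherwise $\alpha\cdot v-\theta>0$. Since $\mathcal V$ is finite, this slope is at least $1/K$. By (3),

$$
\begin{aligned}
V&\le\lambda\cdot b+\theta t+(\alpha\cdot v-\theta)y^*\\
&=w\cdot\tilde x+\alpha\cdot(v-u)\,\tilde y-(\alpha\cdot v-\theta)(\tilde y-y^*).
\end{aligned}
$$

The middle term is at most $KE$. The sales $\min\{u_i,v_i\}z_i$, together with $\tilde y$, are feasible for $\mathrm{LP}(v,b,t)$, so $w\cdot\tilde x\le V+KE$. Thus $\tilde y-y^*\le KE$, and the claim follows from (9).

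*Conclusion of the step.* The reference plans are the solutions of

$$M(v)\xi\le h,\qquad c\cdot\xi\ge V,\qquad\text{and, if } L=1,\quad y\le y^*.$$

The matrix of this system does not depend on the state. Hoffman's bound gives a reference plan $(x^*,y^*)$ within $KH^3\Gamma$ of $(\tilde x,\tilde y)$. Its exposures satisfy

$$\Big|\frac{x_i^*}{v_i}-z_i\Big|\le\frac{|x_i^*-\tilde x_i|+z_i|u_i-v_i|}{v_i}.$$

Consequently its weights $m^*$ satisfy, for all $k$ and $S$,

$$|m_k^*(S)-m_k(S)|\le KH^3\Gamma.\tag{10}$$

**Step 3: counting.** Fix a constant $K_1\ge1$ that is valid in (8) and (10). Put $Q=K_2H^{12}$, where the integer $K_2$ is large enough that

$$Q^{1/3}\ge2K_1^2H^4\qquad\text{and}\qquad Q^{2/3}\min_iv_i\ge1.$$

Consider a typical customer with $s\ge Q$ and $t\ge Q^3$. There are two cases.

*Case 1: $T_i\ge Q$ for every $i\in S^\circ$.* Then $\omega(S^\circ)\le Q^{-1/3}$. Write $m^\circ=m_{k^\circ}(S^\circ)$, so that $\Gamma=m^\circ\omega(S^\circ)$. By (8) and the choice of $Q$,

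$$m^\circ\ge Q^{1/3}\Gamma\ge2t^{2/3},\qquad K_1H^3\Gamma\le m^\circ/2.$$

By (10), $S^\circ$ has reference weight at least $t^{2/3}$.

The set assigned to any other segment has weight at least $t/(K_1H)\ge2t^{2/3}$. Since $m^\circ\le t$, its error in (10) is at most

$$K_1H^3\,t\,Q^{-1/3}\le\frac{t}{2K_1H}.$$

So this set also has reference weight at least $t^{2/3}$.

Every product in an assigned set has $x_i^*\ge v_it^{2/3}\ge1$, and is therefore available. The offer is safe.

*Case 2: $T_i<Q$ for some $i\in S^\circ$.* Then $u_i\ge1/(2Q)$. Using $z_i\ge m_{k^\circ}(S^\circ)\ge\Gamma$ and (8), we get

$$\tilde x_i\ge\frac{t^{2/3}}{2QK_1H}\ge1.$$

Hence this product is available.

For a fixed integer $r\ge1$, let $Y_r$ count the customers for whom $S^\circ$ contains an available product with $T_i<r$. Whether a customer is counted is decided before her segment is drawn. With conditional probability at least $\min_kq_k$, she belongs to $k^\circ$ and is offered that product. This can happen at most $Nr$ times. So $Y_r$ is stochastically dominated by a sum of $Nr$ geometric variables with that success probability, and $\mathbb EY_r^2\le Kr^2$.

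At most $Y_Q$ customers fall under Case 2. By the Cauchy–Schwarz and Markov inequalities,

$$\mathbb EY_Q\le\sum_{r\ge1}(\mathbb EY_r^2)^{1/2}\,\mathbb P(Q=r)^{1/2}\le K(\mathbb EQ^6)^{1/2}\sum_{r\ge1}r^{-2}\le K.$$

Adding the customers who are not typical, and those with $s<Q$ or $t<Q^3$, gives

$$\mathbb EY\le K+\mathbb E(Q+Q^3)+\mathbb EY_Q\le K.\qquad∎$$

## Appendix D: Proof of Auxiliary Results

**Proof of Lemma 1 for $L=1$.** Write $\Lambda=\Lambda_1$ and $g(y)=\phi(vy,b,t-y)$. Then $y^*$ is the least maximizer of $g$ on $[0,\infty)$.

By (3), $g$ is a minimum of affine functions with slopes $\alpha\cdot v-\theta$. Call a vertex *rising* if its slope is positive. The vertex $(0,0,w)$ is rising. Some vertex is not rising, because $g(y)\to-\infty$. Let $\sigma>0$ be the smallest positive slope, which does not depend on $(b,t)$.

Let $g^+$ and $g^-$ be the minima over the rising vertices and over the others. Define $\Phi^+$ and $\Phi^-$ in the same way, so that $\Phi=\min\{\Phi^+,\Phi^-\}$.

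Since $y^*$ is a maximizer, $g^-(y^*)\le g^+(y^*)$. Since it is the least maximizer, equality holds if $y^*>0$. Hence

$$
\begin{aligned}
g^+(y)-g^-(y)&\ge\sigma(y-y^*) &&\text{for } y\ge y^*,\\
g(y^*)-g(y)&\ge\sigma(y^*-y) &&\text{for } 0\le y\le y^*.
\end{aligned}\tag{11}
$$

Put $n^*=\lfloor\Lambda y^*\rfloor$ and $n^\pm=n^*\pm\lceil K_0\varepsilon\rceil$. On $G$ we have $|\Phi^\pm(n)-g^\pm(n/\Lambda)|\le K\varepsilon$ for all $n\le3\Lambda t$. For a large enough constant $K_0$ and large $t$, (11) therefore gives, on $G$,

$$\Phi(n^+)=\Phi^-(n^+),\qquad \Phi(n)\le\Phi(n^*)\quad\text{for } 0\le n<n^-.\tag{12}$$

Choose an integrable stopping time $\tau_0$ with $\mathbb E\Phi(\tau_0)\ge W(b,t)-t^{-2}$. The process $\Phi^-$ is a minimum of random walks with nonpositive drift, so it is a supermartingale with bounded increments. The event

$$\mathcal E=\{\tau_0>n^+,\ \Phi(n^+)=\Phi^-(n^+)\}$$

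is determined by the first $n^+$ entries. Optional stopping gives

$$\mathbb E[\Phi(\tau_0);\mathcal E]\le\mathbb E[\Phi^-(\tau_0);\mathcal E]\le\mathbb E[\Phi(n^+);\mathcal E].$$

By (2) and (12), replacing $\tau_0$ with $\tau_1=\min\{\tau_0,n^+\}$ loses at most $Kt\,\mathbb P(G^c)$.

Finally, set $\tau=n^*$ if $\tau_1<n^-$, and $\tau=\tau_1$ otherwise. This is a stopping time with values in $[n^-,n^+]$. By (2) and (12), this change also loses at most $Kt\,\mathbb P(G^c)$. ∎

For several segments we need the following consequence of regularity. Here $M=M(v)$, and $M_P$ is the submatrix with rows in $P$.

**Lemma 2.** *Let $v$ be regular. Suppose that $c=M_P^\top\kappa$, where every entry of $\kappa$ is positive, and that $M_P\eta=0$. If $P$ contains a demand row or the time row of segment $l$, then the $y_l$-coordinate of $\eta$ is zero.*

**Proof.** The $y_l$-coordinate of $c$ is zero, and the time row has a positive coefficient there. So $P$ must contain the demand row of some $i\in\mathcal N_l$. Let $\kappa_i>0$ be its multiplier.

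By regularity, the ranks of $M_P(v')$ with and without the row $c$ are constant for $v'$ near $v$. Hence $c$ stays in the row space of $M_P(v')$, and the pseudoinverse of $M_P(v')^\top$ is smooth in $v'$. The function

$$\kappa(v')=\kappa+\big(M_P(v')^\top\big)^{\dagger}\big(c-M_P(v')^\top\kappa\big)$$

is therefore a smooth solution of $M_P(v')^\top\kappa(v')=c$, with $\kappa(v)=\kappa$. Differentiating in $v'_i$ at $v$ gives $M_P^\top\,\partial_i\kappa=\kappa_i\,e_{y_l}$. Taking the inner product with $\eta$ proves the lemma. ∎

**Proof of Lemma 1 for $L\ge2$.** We show that, on $G$, the function $\Phi$ has a maximizer within $K\varepsilon$ of $(\Lambda_ly_l^*)_l$. It then suffices to let $\tau$ maximize $\Phi$ over that window, since $G^c$ contributes at most $Kt\,\mathbb P(G^c)$.

*An arbitrary maximizer.* If $D_l^0(n)>Z_l$, then replacing $n_l$ by zero does not lower $\Phi(n)$. So on $G$ there is a maximizer $n$ with $D^0(n)\le Z$, and hence with $n_l\le3\Lambda_lt$ for all $l$. Let $x$ attain $\Phi(n)$. It pays no penalty.

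Put $\xi=(x,(n_l/\Lambda_l)_l)$ and $\xi^*=(x^*,y^*)$, and let $h$ be the right-hand side of $\mathrm{LP}(v,b,tq)$. On $G$,

$$M_j\xi\le h_j+2\varepsilon\ \text{ for all rows } j,\qquad c\cdot\xi=\Phi(n)\ge c\cdot\xi^*-K\varepsilon.\tag{13}$$

The last inequality follows by comparing $n$ with $(\lfloor\Lambda_ly_l^*\rfloor)_l$.

*Separating small and large slacks.* Let $\rho>1$ be a constant to be chosen, and let $R$ be the number of rows of $M$. One of the intervals $(\rho^r\varepsilon,\rho^{r+1}\varepsilon]$, for $r=0,\dots,R$, contains none of the slacks $h_j-M_j\xi^*$. Let $\varepsilon_1$ be its left endpoint. Let $J$ be the set of rows with slack at most $\varepsilon_1$. All other rows have slack greater than $\rho\varepsilon_1$.

The set $J$ contains every row that is tight at the optimum $\xi^*$. Hence $\max\{c\cdot\eta:M_J\eta\le0\}=0$. Every linear program with an optimum has a strictly complementary pair of primal and dual optimal solutions (Goldman and Tucker 1956). This gives a set $P\subseteq J$, a positive vector $\kappa$ and a vector $\eta^\circ$ with

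$$c=M_P^\top\kappa,\qquad M_P\eta^\circ=0,\qquad M_j\eta^\circ\le-1\quad(j\in J\setminus P).$$

Fix these objects once for each of the finitely many possible sets $J$. Until $\rho$ is chosen, the constants below do not depend on it.

*Moving the maximizer.* By (13), $M_j(\xi-\xi^*)\le3\varepsilon_1$ for $j\in P$, and $\kappa\cdot M_P(\xi-\xi^*)\ge-K\varepsilon$. Since $\kappa$ is positive, $|M_P(\xi-\xi^*)|\le K\varepsilon_1$. So there is $\eta\in\ker M_P$ with $|\xi-\eta-\xi^*|\le K\varepsilon_1$. Define

$$\xi'=(x',y')=\xi-\eta+K_3\varepsilon_1\eta^\circ .$$

Choose $K_3$ so that every row in $J\setminus P$ has slack at least $2\varepsilon$ at $\xi'$. Then $|\xi'-\xi^*|\le K\varepsilon_1$. Now choose $\rho$ so that every row outside $J$ also has slack at least $2\varepsilon$ at $\xi'$. Since $\varepsilon_1\le\rho^R\varepsilon$, we have $|\xi'-\xi^*|\le K\varepsilon$.

*Checking the new point.* The difference $\xi'-\xi$ lies in $\ker M_P$. So $c\cdot\xi'=c\cdot\xi$, and the left-hand sides of the rows in $P$ are unchanged. In particular, $Ax'\le b$ and $x'\ge0$.

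If segment $l$ has a demand or time row in $P$, then Lemma 2 gives $y_l'=n_l/\Lambda_l$. Otherwise its demand rows are slack, and $y'_l>0$. Put $n_l'=\lfloor\Lambda_ly_l'\rfloor$. For large $t$, this lies in $[0,3\Lambda_lt]$.

It remains to verify that

$$x_i'\le D_i(n')\ \text{ for all } i,\qquad x'(\mathcal N_l)+D_l^0(n')\le Z_l\ \text{ for all } l.$$

If the corresponding row is in $P$, then both the relevant coordinate of $n$ and the sales term are unchanged, so the inequality is inherited from $(x,n)$. If the row is not in $P$, its slack of $2\varepsilon$ absorbs the rounding and the deviations allowed by $G$.

Therefore $\Phi(n')\ge w\cdot x'=\Phi(n)$, and $n'$ is the required maximizer. ∎
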